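# Standard errors from a single run of the stochastic EM algorithm

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

Celeux and Diebolt asked whether the fluctuations of one run of the stochastic EM (SEM) algorithm can replace the bootstrap. We obtain standard errors from an unmodified run started at the maximum likelihood estimate, by using sums of two consecutive iterates.

In a correct exponential family model with nonsingular information, the sampling variance is asymptotically the complete-data variance plus the variance and the lag-one autocovariance of the run.

Our main results are nonparametric. For arbitrary data, one statistic of the run approximates a truncated inverse of the observed information. The error bound depends on the run length and on observable likelihood ratios, but requires no bound on the dimension and no spectral gap. Under consistency, entropy and influence-function conditions, and for runs no longer than a small power of the sample size, the statistic converges to the semiparametric efficiency bound, even in ill-posed models. It diverges when that bound is infinite.

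For a distribution function estimated from current status data, the ordinary bootstrap fails. The same statistic then gives asymptotically exact confidence intervals, under local smoothness and a limit on the run length.

Keywords: STOCHASTIC EM; BOOTSTRAP; MISSING INFORMATION; NONPARAMETRIC MAXIMUM LIKELIHOOD; CURRENT STATUS DATA

## 1. Introduction

The SEM algorithm of Celeux, Diebolt (1988) (CD88) alternates random imputation with complete-data maximum likelihood (ML). Its output keeps fluctuating. Sections 4 and 5 of CD88 ask whether these fluctuations measure the standard error (s.e.) of the ML estimate, so that one run could do the work of a bootstrap. They report bootstrap s.e.'s close to, and never above, twice the standard deviation of the run (SEM-SD). Their case study yields only a rough bound.

Nielsen (2000) proved that, in regular parametric models, the run is asymptotically a Gaussian autoregression. Its stationary variance is not the sampling variance. Standard errors are therefore usually found by forming and inverting an information matrix (Louis (1982), Meng, Rubin (1991), Diebolt, Ip (1996), and recently Frazier, Loaiza-Maya, Nibbering (2026)). The rule of Rubin (1987) needs no such matrix, but it needs posterior draws of the parameter. Its corrections for ML imputation again use scores, matrices or resampling (Wang, Robins (1998), von Hippel, Bartlett (2021)).

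In nonparametric models the information operator often has no bounded inverse. Murphy, van der Vaart (1999) justify variance estimation by profile likelihood, provided that approximately least favourable submodels can be constructed.

This article recovers the s.e. from the complete-data variance and the trace of the single quantity of interest.

- Subsection 2.1 gives the rule for exponential families (Theorem 1). It is elementary once Nielsen's limit is known. The benefit of adding two consecutive steps has an analogue for discretized Langevin equations (Leimkuhler, Matthews (2013)).
- Section 3 contains the main results, which concern nonparametric ML and runs of limited length. Theorem 2 is a finite-sample bound for arbitrary data. Theorem 3 identifies the limit with the efficiency bound under assumptions (A1)-(A3). It needs no least favourable submodel, and no rate of convergence is assumed.
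- Section 4 explains the factor two observed in CD88.
- Section 5 treats current status data, where the rate is $N^{1/3}$ (Theorem 4). Section 6 gives two illustrations.

## 2. Presentation of the variance estimates

There are $N$ units. Unit $i$ has a complete value $y_i$, and only $x_i$ is observed. An SEM iteration consists of two steps.

**S-step:** draw the $y_i$ independently from their conditional laws given $x_i$ under the current fit.

**M-step:** refit by ML on the completed sample.

Let $\hat\theta$ be the ML estimate of a real quantity $\theta$, and let $\theta_n$ be the value of this quantity at the $n$th iterate. The run starts at the ML estimate, so $\theta_0=\hat\theta$. Variances of estimates are multiplied by $N$ throughout.

### 2.1. *The parametric situation*

Let $y$ have density $\exp\{\phi\cdot\tau(y)-\Lambda(\phi)\}$ in a full, regular and minimal exponential family. The law of $x$ given $y$ does not involve $\phi$. Normal mixtures, latent class models and incomplete normal samples are examples. For a $C^2$ function $\theta(\phi)$, put

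$$W=\nabla\theta(\hat\phi)^{\mathsf T}\Lambda''(\hat\phi)^{-1}\nabla\theta(\hat\phi),\qquad \hat\gamma_k=\frac NT\sum_{n=0}^{T-1}(\theta_n-\hat\theta)(\theta_{n+k}-\hat\theta).$$

Thus $W$ is the complete-data variance.

**Theorem 1**

*Suppose that the units are i.i.d. from the model, that the Fisher information of $x$ is nonsingular at the true value, and that $\hat\phi$ is a consistent root of the likelihood equations. Let $V$ be the asymptotic variance of $\sqrt N(\hat\theta-\theta)$. If $T\to\infty$ with $T\le N$, then*

$$W+\hat\gamma_0+\hat\gamma_1\longrightarrow V\quad\text{in probability.}$$

*Proof:* The conditional laws given $x$ form an exponential family, with log-normalizer $\Lambda_x$. For small $c>0$, the function $\beta(x)=E(e^{2c|\tau|}\mid x)$, computed at the true value, is integrable. For $\phi$ within $c$ of that value, $E_\phi(e^{c|\tau|}\mid x)\le\beta(x)^2$. Hence the conditional moments of order $k$ are at most $C_k(1+\log\beta(x))^k$. This justifies the uniform laws of large numbers and the expansions below.

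Choose linear coordinates in which $\Lambda''(\hat\phi)=I$, and put $M=N^{-1}\sum_i\Lambda_{x_i}''(\hat\phi)$. The observed information is $I-M$. With probability tending to one, the eigenvalues of $M$ therefore lie in a fixed interval $[0,1-c']$, with $c'>0$.

Let $z_n=\sqrt N\{\Lambda'(\phi^n)-\Lambda'(\hat\phi)\}$. The M-step sets $\Lambda'(\phi^{n+1})$ equal to the completed-data mean of $\tau$. As long as $|z_n|\le N^{1/3}$,

$$z_{n+1}=Mz_n+X_{n+1}+O(N^{-1/6}|z_n|).$$

Given the past, $X_{n+1}$ is centred, has covariance $M+O(N^{-1/6})$, and has bounded fourth moment. If $|z_n|$ exceeds $N^{1/3}$, continue with the linear Gaussian recursion instead. By contraction, $\sup_nE|z_n|^4=O(1)$. The modification is thus used with probability $O(TN^{-4/3})\to0$.

Put $\hat\Gamma_k=T^{-1}\sum_{n<T}z_{n+k}z_n^{\mathsf T}$. Orthogonality of martingale differences gives

$$\hat\Gamma_0=M\hat\Gamma_0M+M+o_P(1),\qquad \hat\Gamma_1=M\hat\Gamma_0+o_P(1),\qquad T^{-1}\sum_{n<T}z_n=o_P(1).$$

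So $\hat\Gamma_0=M(I-M^2)^{-1}+o_P(1)$, and

$$I+\hat\Gamma_0+\hat\Gamma_1=I+M(I-M)^{-1}+o_P(1)=(I-M)^{-1}+o_P(1).$$

A Taylor expansion of $\theta$ ends the proof. ∎

### 2.2. *The nonparametric situation*

Now the law $P$ of $y$ is unrestricted. Write $Pu=\int u\,dP$. Unit $i$ has likelihood $Pk_i$, where $k_i\ge0$ is known up to a constant factor. For a mixture, $k_i(y)$ is the density of $x_i$ given $y$. For censored data, it is the indicator of the set known to contain $y_i$.

Let $\hat P$ have finite support, with $\hat Pk_i>0$ for all $i$, and put

$$r_i=k_i/\hat Pk_i,\qquad \mu_i=r_i\hat P .$$

Thus $\mu_i$ is the conditional law of $y_i$ under $\hat P$. We assume that $\hat P$ is a fixed point of EM, that is,

$$N^{-1}\sum_ir_i=1\quad\text{on the support of }\hat P.\tag{2.2.1}$$

A nonparametric ML estimate has this property (Lindsay (1983)).

The run starts at $P^0=\hat P$. Given $P^n$, unit $i$ draws $y_i^{n+1}$ from $\mu_i^n\propto k_iP^n$, and $P^{n+1}$ is the empirical law of these draws. The step is well defined because $P^n$ charges the previous draw of each unit.

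Let $\theta=Pf$ with $f$ bounded, and let $W=\operatorname{Var}_{\hat P}f$. Choose a lag $t$ and a length $T$, with $1\le t\le T$. After $T+t$ iterations, compute

$$D_n=(\theta_{n+t}+\theta_{n+t+1})-(\theta_n+\theta_{n+1}),\qquad \hat V=W+\frac N{4T}\sum_{n=0}^{T-1}D_n^2.\tag{2.2.2}$$

For a stationary sequence and a large lag, the expectation of the second term approaches $\gamma_0+\gamma_1$. Differences are used because the nonparametric run need not approach stationarity.

## 3. Convergence properties

### 3.1. *A finite-sample result*

The data are fixed in this subsection. Functions are restricted to the support of $\hat P$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\hat P)$.

Define the observed information $J$ and the missing information $M$ by

$$\langle u,Ju\rangle=N^{-1}\sum_i(\mu_iu)^2,\qquad \langle u,Mu\rangle=N^{-1}\sum_i\operatorname{Var}_{\mu_i}u .$$

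Both are symmetric and nonnegative, and $J+M=I$ by (2.2.1). With $f_c=f-\hat Pf$, put

$$V_t=\big\langle f_c,(I+M+\dots+M^{t-1}+\tfrac12M^t)f_c\big\rangle=\langle f_c,\psi_t(J)f_c\rangle .$$

This truncates the series for $\langle f_c,J^{-1}f_c\rangle$. For $0<s\le1$,

$$\psi_t(s)=\frac{1-(1-s)^t(1-s/2)}s,\qquad \frac1{s+1/t}\le\psi_t(s)\le\min\Big(\frac1s,\,t+1\Big).\tag{3.1.1}$$

Call unit $i$ *incomplete* if $\mu_i$ is not a point mass. A prime on a sum or a maximum restricts it to incomplete units. Put

$$L=1\vee{\max_i}'\|r_i\|_\infty,\qquad \bar L=1\vee\frac1N{\sum_i}'\|r_i\|_\infty,\qquad \eta=\frac{T^2\,\bar L\sqrt L\,\log N}{\sqrt N}.$$

These quantities can be computed before the run.

**Theorem 2**

*There are absolute constants $c,C>0$ with the following property. Let $N\ge3$, let $\hat P$ satisfy (2.2.1), and suppose that $|f|\le1$, $1\le t\le T$ and $\eta\le c$. Then, for every $\varepsilon>0$,*

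$$\Pr\big(|\hat V-V_t|>\varepsilon\big)\le\frac C{\varepsilon^2}\Big\{\frac tT\,V_t^2+\eta(1+V_t)\Big\}+N^{-5}.$$

The operator $J$ may be singular. The atoms of $\hat P$ may be arbitrarily numerous and light, so $P^n$ need not be close to $\hat P$ in total variation. For this reason the proof controls $P^n$ one test function at a time.

*Proof:* The symbols $O(\cdot)$ and $\lesssim$ hide absolute constants. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm. Put

$$p=8\lceil\log N\rceil,\qquad b=\sqrt{Tp/N},\qquad |u|_*=\|u\|+b\|u\|_\infty .$$

For $c$ small, $b\sqrt{2TL}\le1$.

*Step 1: three deterministic bounds.* Let $w_i(u)=r_i(u-\mu_iu)$, so that $Mu=N^{-1}\sum'w_i(u)$. We have $N^{-1}\sum'r_i\le1$ and $N^{-1}\sum'r_i^2\le L$. The Cauchy-Schwarz inequality gives

$$\|Mu\|_\infty\le\|u\|_\infty+\sqrt L\,\langle u,Ju\rangle^{1/2}.$$

By the spectral theorem, $\sum_{j\ge0}\langle M^ju,JM^ju\rangle\le\|u\|^2$. Iterating, we obtain for $k\le2T$

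$$\|M^ku\|_\infty\le\|u\|_\infty+\sqrt{kL}\,\|u\|,\qquad\text{and hence}\qquad |M^ku|_*\le2|u|_* .\tag{3.1.2}$$

Next, $\|w_i(u)\|^2\le\|r_i\|_\infty\operatorname{Var}_{\mu_i}u$ and $\|w_i(u)\|_\infty\le2\|r_i\|_\infty\|u\|_\infty$. Another use of Cauchy-Schwarz gives

$$N^{-1}{\sum}'|w_i(u)|_*\le2\bar L\,|u|_* .\tag{3.1.3}$$

Finally, $|r_i|_*\le\sqrt L+bL\le2\sqrt L$ for each incomplete unit.

*Step 2: linearization.* Let $h_n=dP^n/d\hat P-1$ and $e_i^n=\langle r_i,h_n\rangle$. Then

$$\mu_i^nu-\mu_iu=\frac{\langle w_i(u),h_n\rangle}{1+e_i^n}.$$

Averaging over the units gives the exact recursion

$$\langle u,h_{n+1}\rangle=\langle Mu,h_n\rangle+\xi_{n+1}(u)+R_n(u),\tag{3.1.4}$$

where

$$\xi_{n+1}(u)=\frac1N{\sum}'\{u(y_i^{n+1})-\mu_i^nu\},\qquad R_n(u)=-\frac1N{\sum}'\langle w_i(u),h_n\rangle\frac{e_i^n}{1+e_i^n}.$$

Let $\delta=6Kb\sqrt L$, where $K$ is an absolute constant chosen below. Once $K$ is fixed, we take $c$ so small that $16T\delta\bar L\le1/2$. In particular $\delta\le1/2$.

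From the first time at which $\max'|e_i^n|>\delta$, modify the process as follows: draw from $\mu_i$ in place of $\mu_i^n$, set $R_n=0$, and define $h_{n+1}$ by (3.1.4). We claim that the modified process satisfies

$$\|\langle u,h_n\rangle\|_p\le Kb\,|u|_*\qquad\text{for all }u\text{ and all }n\le2T.\tag{3.1.5}$$

This holds for $n=0$. Assume it at all times before $n$, and write

$$\langle u,h_n\rangle=\sum_{j=1}^n\xi_j(M^{n-j}u)+\sum_{j=1}^nR_{j-1}(M^{n-j}u).\tag{3.1.6}$$

By (3.1.2) and (3.1.3), the $L^p$ norm of the second sum is at most

$$16\,T\delta\bar L\,Kb\,|u|_*\le\tfrac12Kb\,|u|_* .\tag{3.1.7}$$

The first sum is a martingale when the draws are revealed one at a time. We use the inequality of Pinelis (1994, Theorem 4.1): a martingale $S$ starting at zero, with increments bounded by $a$ and predictable variation $\langle S\rangle$, satisfies

$$\|S\|_p\lesssim\sqrt p\,\|\langle S\rangle^{1/2}\|_p+pa\qquad(p\ge2).$$

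Here $a\le4|u|_*/(bN)$, so $pa\le4b|u|_*$. Before and after the modification, the conditional variance of $\xi_j(v)$ is at most

$$\frac2N\big\{\|v\|^2+|\langle v^2,h_{j-1}\rangle|\big\}.$$

Since $b|v^2|_*\le|v|_*^2$, this has $L^p$ norm at most $2(1+K)|v|_*^2/N$. The first sum in (3.1.6) therefore has norm at most $C_0\sqrt{1+K}\,b|u|_*$, with $C_0$ absolute. Choosing $K\ge2C_0\sqrt{1+K}$ proves (3.1.5).

It follows that $\|e_i^n\|_p\le\delta/3$. By Markov's inequality, the modification is used with probability at most $(2T+1)N3^{-p}\le N^{-5}$. We work with the modified process from now on.

Apply (3.1.6) and (3.1.7) with $u=f_c$. Since $\sqrt N\,T\delta\bar Lb\lesssim\eta$, we obtain

$$\sqrt ND_n=Z_n+\rho_n,\qquad Z_n=\sqrt N\sum_{j\le2T}\xi_j(u_{n,j}),\qquad\|\rho_n\|_4\lesssim\eta .\tag{3.1.8}$$

Each $u_{n,j}$ is a sum of at most four terms $\pm M^kf_c$, with $k\le2T$.

*Step 3: moments of the linear part.* Let $u$ be a sum of at most eight such terms. Then $|u|_*\lesssim1$ and $\|u\|_\infty\lesssim\sqrt{TL}$.

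Let $v_j$ be the conditional variance of $\sqrt N\xi_j(u)$. After the modification, it equals $\langle u,Mu\rangle$. Before it, use the identity

$$\operatorname{Var}_{\mu_i^n}u=\frac{\operatorname{Var}_{\mu_i}u+\langle(u-\mu_iu)w_i(u),h_n\rangle}{1+e_i^n}-(\mu_i^nu-\mu_iu)^2 .$$

The last square is at most $4\|u\|_\infty|\langle w_i(u),h_n\rangle|$. By (3.1.3) and (3.1.5),

$$\|v_j-\langle u,Mu\rangle\|_p\lesssim\delta+\|u\|_\infty\bar Lb\lesssim\eta/T .$$

The variable $\sqrt N\xi_j(u)$ is a sum of conditionally independent centred terms, each bounded by $2\|u\|_\infty/\sqrt N\lesssim\eta/T$. Its third and fourth conditional cumulants are thus $O(v_j\eta/T)$.

Now let $u_1,\dots,u_{2T}$ be functions of this kind, and put

$$S_j=\sqrt N\sum_{k\le j}\xi_k(u_k),\qquad \sigma_j^2=\langle u_j,Mu_j\rangle,\qquad s_j^2=\sum_{k\le j}\sigma_k^2 .$$

Then $ES_j^2=s_j^2+O(\eta)$. Expanding the fourth power gives

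$$ES_j^4-ES_{j-1}^4=3(s_j^4-s_{j-1}^4)+O(\eta\sigma_j^2)+O\big((\eta/T)(1+\|S_{j-1}\|_4^2)\big).$$

Write $S=S_{2T}$ and $s=s_{2T}$. Summation first shows that $\max_j\|S_j\|_4^2\lesssim1+s^2$, and then that

$$ES^2=s^2+O(\eta),\qquad ES^4=3s^4+O\big(\eta(1+s^2)\big).\tag{3.1.9}$$

*Step 4: the Gaussian calculation.* Define the $T\times T$ matrix $\Sigma$ by $\Sigma_{nn'}=\sum_j\langle u_{n,j},Mu_{n',j}\rangle$. We claim that

$$\Sigma_{nn}\le4V_t,\qquad\Big|\frac{\operatorname{tr}\Sigma}{4T}-(V_t-W)\Big|\le\frac{tV_t}{4T},\qquad\|\Sigma\|_{\rm op}\le12\,tV_t .\tag{3.1.10}$$

The quantities $\Sigma$, $V_t$ and $W$ are additive over the eigenspaces of $M$. It suffices to treat a unit eigenvector with eigenvalue $m$, and by continuity we may take $m<1$. Write $\psi=\psi_t(1-m)$.

In this case $\Sigma$ is the covariance matrix of the differences $D_n$ formed from the autoregression

$$z_0=0,\qquad z_{n+1}=mz_n+\sqrt m\,\zeta_{n+1},$$

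where the $\zeta_n$ are independent standard normal variables. The stationary version has autocovariances $m^{k+1}/(1-m^2)$. Its differences therefore have variance $4(\psi-1)$.

The stationary covariance matrix exceeds $\Sigma$ by the nonnegative contribution of the initial value. That contribution has trace at most

$$\frac m{1-m^2}(1+m)^2(1-m^t)^2\sum_{n\ge0}m^{2n}=m\Big(\frac{1-m^t}{1-m}\Big)^2\le t\psi .$$

This proves the first two claims.

For the third, bound the operator norm by the supremum of the stationary spectral density, which is

$$\frac{m\,|1+e^{i\omega}|^2\,|1-e^{it\omega}|^2}{(1-m)^2+m|1-e^{i\omega}|^2}\le4\min\Big(t,\frac2{1-m}\Big)^2\le12\,t\psi .$$

The last inequality follows from (3.1.1).

*Step 5: conclusion.* Apply (3.1.9) to $Z_n$, $Z_{n'}$ and $Z_n\pm Z_{n'}$. The identity $12x^2y^2=(x+y)^4+(x-y)^4-2x^4-2y^4$ gives

$$\operatorname{Cov}(Z_n^2,Z_{n'}^2)=2\Sigma_{nn'}^2+O\big(\eta(1+V_t)\big).$$

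By (3.1.10), $\operatorname{tr}\Sigma^2\le48\,tTV_t^2$. Hence $(4T)^{-1}\sum_nZ_n^2$ has variance $O\big(tV_t^2/T+\eta(1+V_t)\big)$ and mean $V_t-W+O(\eta+tV_t/T)$.

By (3.1.8), replacing $Z_n^2$ with $ND_n^2$ changes this average by $O\big(\eta\sqrt{1+V_t}\big)$ in $L^2$. Chebyshev's inequality ends the proof. ∎

### 3.2. *The efficiency bound*

Let $y$ take values in a Polish space $\mathcal Y$, with true law $P_*$. Given $y$, let $x$ have density $k(x,y)$, so that $k_i=k(x_i,\cdot)$. The $x_i$ are i.i.d. with law $Q$ and density $q=\int k(\cdot,y)P_*(dy)$. Their empirical law is $Q_N$.

Let $\hat P$ be a finitely supported maximizer of the likelihood over all laws on $\mathcal Y$, and let $\hat q$ be the fitted density. The usual measurability conditions for empirical processes are assumed.

Put $\ell_y=k(\cdot,y)/q$, $A_Ph(x)=E_P\{h(y)\mid x\}$ and $A=A_{P_*}$. The efficiency bound for $\theta=P_*f$ is (van der Vaart (1991))

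$$V=\sup_{h\in L^2(P_*)}\big\{2\operatorname{Cov}_{P_*}(f,h)-Q(Ah)^2\big\}\in[0,\infty].$$

If $V<\infty$, the Riesz theorem gives the efficient influence function $g$. It lies in the closure of the range of $A$ and satisfies $Qg=0$, $Qg^2=V$ and

$$Q(g\ell_y)=f(y)-\theta\qquad\text{for }P_*\text{-almost every }y.\tag{3.2.1}$$

*Assumptions:*

**(A1)** $\hat P\to P_*$ weakly, in probability. The function $f$ and, for $Q$-almost every $x$, the function $k(x,\cdot)$ are bounded and $P_*$-almost everywhere continuous.

**(A2)** $\{\ell_y:y\in\mathcal Y\}$ is a VC-subgraph class. Moreover $k(x,y)\le B(x)q(x)$ for all $x,y$, where $B$ has finite moments of all orders under $Q$.

**(A3)** Equation (3.2.1) holds for every $y\in\mathcal Y$, and $Q(g^2B^2)<\infty$.

The lag and the length depend on $N$ and satisfy

$$t\to\infty,\qquad t/T\to0,\qquad\eta\to0\ \text{ in probability.}\tag{3.2.2}$$

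**Theorem 3**

*Assume (A1) and (3.2.2).*

*(i) If $V=\infty$, then $\hat V\to\infty$ in probability.*

*(ii) If $V<\infty$ and (A2), (A3) hold, then $\hat V\to V$ in probability.*

*(iii) If, in addition to the assumptions of (ii), $V>0$ and $g=Ah$ for a bounded $h$, then $\sqrt N(\hat\theta-\theta)/\hat V^{1/2}$ converges in law to the standard normal distribution.*

*Under (A2), the condition $\eta\to0$ holds whenever $T\le N^a$ for a fixed $a<1/8$.*

*Proof:* Theorem 2 gives $\hat V-V_t=o_P(1+V_t)$, so it suffices to study $V_t$.

We use the following fact. Suppose that $\Phi(x,P)$ is dominated by a $Q$-integrable function, and is continuous at $P_*$ for almost every $x$. Then $Q_N\Phi(\cdot,\hat P)$ and $Q\Phi(\cdot,\hat P)$ both tend to $Q\Phi(\cdot,P_*)$. To see this, apply the law of large numbers to the supremum of $|\Phi(x,P)-\Phi(x,P_*)|$ over a neighbourhood of $P_*$, and let the neighbourhood shrink.

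*Lower bound.* Let $h$ be bounded and continuous. By (3.1.1),

$$V_t\ge\langle f_c,(J+1/t)^{-1}f_c\rangle\ge2\operatorname{Cov}_{\hat P}(f,h)-Q_N(A_{\hat P}h)^2-\hat Ph^2/t .$$

By (A1), the right side tends to $2\operatorname{Cov}_{P_*}(f,h)-Q(Ah)^2$. Such functions $h$ are dense in $L^2(P_*)$. Hence $\Pr(V_t>v)\to1$ for every $v<V$. This proves (i).

*Upper bound.* The class $\{g\ell_y\}$ is VC-subgraph with a square-integrable envelope. It is therefore Donsker, and so is its convex hull (van der Vaart, Wellner (1996), Sections 2.5, 2.6 and 2.10). The same holds for $\{\ell_y\}$. In particular, $\epsilon_N(y)=(Q_N-Q)(g\ell_y)$ is $O_P(N^{-1/2})$ uniformly in $y$.

Define $\hat Au=(\mu_iu)_{i\le N}$, and give $\mathbb R^N$ the averaged inner product. Then $J=\hat A^*\hat A$ and $\hat A^*a=N^{-1}\sum_ia_ir_i$. Take $\tilde g_i=g(x_i)\hat q(x_i)/q(x_i)$. The fitted density cancels in $\tilde g_ir_i$, and (A3) gives

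$$\hat A^*\tilde g(y)=Q_N(g\ell_y)=f(y)-\theta+\epsilon_N(y).$$

Constants are eigenvectors of $J$, so centring cannot increase the norm $\langle u,\psi_t(J)u\rangle^{1/2}$. Using $s\psi_t(s)\le1$ and $\psi_t\le t+1$, we get

$$V_t^{1/2}\le\big\{Q_N(g\hat q/q)^2\big\}^{1/2}+\sqrt{t+1}\,\|\epsilon_N\|_\infty .$$

The first term tends to $V^{1/2}$, by the fact above with dominating function $g^2B^2$. The second tends to zero, because (3.2.2) implies $t=o(N^{1/4})$. This proves (ii).

*Normality.* Put $d=\hat q/q-1$. Since $\hat P$ maximizes the likelihood,

$$D(y):=1-Q_N\{k(\cdot,y)/\hat q\}\ge0\qquad\text{for all }y.$$

We have $P_*D=1-Q_N\{1/(1+d)\}$. The identity $1/(1+d)=1-d+d^2/(1+d)$ then yields

$$P_*D+Q_N\frac{d^2}{1+d}=Q_Nd,\tag{3.2.3}$$

in which both terms on the left are nonnegative.

Let $g=Ah$. Then $|g|\le\|h\|_\infty$ and $P_*h=0$, so $Q_N\{g/(1+d)\}=-P_*(hD)$. The same identity, multiplied by $g$, gives

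$$|Q_N(gd)-Q_Ng|\le\|h\|_\infty\Big\{P_*D+Q_N\frac{d^2}{1+d}\Big\}=\|h\|_\infty\,Q_Nd .$$

Now $Qd=0$, $Q(gd)=\hat\theta-\theta$, and $Qd^2\to0$ in probability. Asymptotic equicontinuity on the two convex hulls shows that $(Q_N-Q)d$ and $(Q_N-Q)(gd)$ are $o_P(N^{-1/2})$. Hence $\hat\theta-\theta=Q_Ng+o_P(N^{-1/2})$, which proves (iii).

*Run length.* We have $\|r_i\|_\infty\le B(x_i)/(1+d(x_i))$, and $\max_iB(x_i)=O_P(N^\varepsilon)$ for every $\varepsilon>0$. Since $P_*D\ge0$, the average of $1/(1+d(x_i))$ is at most one. Thus $\bar L=O_P(N^\varepsilon)$.

Also $1/(1+d)\le2+d^2/(1+d)$, so (3.2.3) gives

$$\max_i\frac1{1+d(x_i)}\le2+NQ_Nd\le2+N\sup_y(Q_N-Q)\ell_y=O_P(\sqrt N).$$

Thus $L=O_P(N^{1/2+\varepsilon})$, and $\eta\to0$ when $a<1/8$. ∎

*Remarks:*

(i) Assumption (A2) covers normal location mixtures with compact $\mathcal Y$. It also covers data censored into intervals or rectangles by an independent inspection scheme, when the probabilities of the observable sets are bounded below. The law of the inspections need not be known.

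(ii) Efficiency results of the kind used in part (iii) go back to van de Geer (1997) and Geskus, Groeneboom (1999). By part (ii), $\hat V$ studentizes the estimate whenever (A1)-(A3) and (3.2.2) hold, $V>0$, and efficiency is known by any argument.

## 4. SEM or the bootstrap?

Theorem 1 explains the experiments reported in CD88. In its setting, write $W$ and $\gamma_0$ for the limits of $W$ and $\hat\gamma_0$. Let $r=1-W/V$ be the fraction of missing information about $\theta$.

**Proposition**

*Under the assumptions of Theorem 1, with $V>0$ and $r>0$, the limiting ratio $(V/\gamma_0)^{1/2}$ of the s.e. to the SEM-SD lies between $(1+1/r)^{1/2}$ and $(2/r)^{1/2}$.*

*Proof:* Use the limit of the matrix $M$ in the proof of Theorem 1. Let $\nu$ be its spectral measure at $\nabla\theta$. Then $\pi(dm)=\nu(dm)/\{(1-m)V\}$ is a probability measure with mean $r$, and

$$\gamma_0/V=\int\frac m{1+m}\,\pi(dm).$$

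The integrand is concave and is at least $m/2$. Hence $r/2\le\gamma_0/V\le r/(1+r)$. ∎

When at least half of the information is missing, the ratio thus lies between $\sqrt2$ and $2$, in agreement with CD88. It is unbounded as $r\to0$. Since it always exceeds $\sqrt2$, the interval SEM-MEAN $\pm$ 2 SEM-SD has limiting coverage below 84.3%.

The rule of Theorem 1 is the only fixed finite linear combination of $W$ and the autocovariances that is valid in all these models. Indeed, suppose that each unit is entirely missing with probability $m$ and is otherwise complete. Then $\gamma_k=Wm^{k+1}/(1-m^2)$ and $V=W/(1-m)$. An identity $V=cW+\sum c_k\gamma_k$ for all $m$ forces $c=1$ and $\sum c_km^k=1+m$.

The method has three limitations.

- Theorems 1 and 3 assume a correct model and an ML M-step. They do not give the sandwich variance that the bootstrap estimates under misspecification.
- Some upper limit on $T$ is necessary in the nonparametric situation. If every $k_i$ is positive, the chain is eventually absorbed at a point mass. Then $\hat V\to W$ as $T\to\infty$ with $N$ and $t$ fixed.
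- The permitted run lengths grow slowly with $N$. We do not claim that their exponents are optimal, and we have not studied small samples numerically.

## 5. Current status data: a case study

When $V=\infty$, the growth of $\hat V$ with the lag can still determine a confidence interval.

Let $y_i$ have distribution function $F$. We observe an independent inspection time $U_i$, with continuous distribution function $G$, and $\Delta_i=1\{y_i\le U_i\}$. The ML estimate $\hat F$ is the isotonic regression of the $\Delta_i$ on the $U_i$. We place its atoms at inspection times and, if necessary, at one point beyond them. The quantity of interest is $\theta=F(y_0)$.

Assume that $0<F(y_0)<1$, and that $F$ and $G$ have positive continuous derivatives near $y_0$. Groeneboom, Wellner (1992, Part II, Theorem 5.1) proved that

$$N^{1/3}(\hat\theta-\theta)\longrightarrow(4\kappa)^{1/3}\,\mathbb Z\ \text{ in law},\qquad\kappa=\frac{F(y_0)\{1-F(y_0)\}F'(y_0)}{G'(y_0)}.\tag{5.1}$$

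Here $\mathbb Z$ is the minimizer of $\mathbb B(s)+s^2$, for a two-sided standard Brownian motion $\mathbb B$. The ordinary bootstrap is inconsistent for this limit (see Abrevaya, Huang (2005), Sen, Xu (2015) and Groeneboom, Hendrickx (2017)).

**Theorem 4**

*Under these assumptions and (3.2.2), $\pi\hat V^2/t\to\kappa$ in probability. Consequently, if $\Pr(|\mathbb Z|\le z)=1-\alpha$, the interval*

$$\hat F(y_0)\ \pm\ z\Big(\frac{4\pi\hat V^2}{tN}\Big)^{1/3}$$

*has limiting coverage $1-\alpha$. If $F(U)$ is bounded away from $0$ and $1$, the condition $\eta\to0$ holds whenever $T\le N^a$ for a fixed $a<1/4$.*

*Proof:* By Theorem 2, it suffices to prove that $V_t/\sqrt t\to\sqrt{\kappa/\pi}$. We first study

$$\mathcal R(\lambda)=\langle f_c,(J+\lambda)^{-1}f_c\rangle\qquad\text{at }\lambda=s/t,\ \text{ with }s>0\text{ fixed.}$$

By (3.2.2), $\lambda\to0$ and $\lambda\sqrt N\to\infty$. All limits below are in probability.

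*Step 1: a variational formula.* Let $G_N$ be the empirical law of the $U_i$. For $h$ with $\hat Ph=0$, put $H(u)=\int_{y\le u}h\,d\hat P$. Then $\mu_ih=H(U_i)/\hat F(U_i)$ if $\Delta_i=1$, and $\mu_ih=-H(U_i)/\{1-\hat F(U_i)\}$ otherwise.

On each level set of $\hat F$, the function $H$ is constant and the mean of the $\Delta_i$ equals $\hat F$. Therefore

$$\langle h,Jh\rangle=\int_{0<\hat F<1}\frac{H^2}{\hat F(1-\hat F)}\,dG_N,\qquad\langle f_c,h\rangle=H(y_0).$$

Let $m_N$ be the image under $\hat F$ of the measure $dG_N/\{\hat F(1-\hat F)\}$ on $\{0<\hat F<1\}$. Write $H=\chi\circ\hat F$, with $\chi(0)=\chi(1)=0$. Among such $\chi$, the least value of $\int_0^1\chi'^2$ is $\|h\|^2$, attained by linear interpolation. Hence

$$\mathcal R(\lambda)=\sup_\chi\Big\{2\chi(\hat\theta)-\int\chi^2dm_N-\lambda\int_0^1\chi'^2\Big\}.$$

Substitute $\chi(v)=\lambda^{-1/2}j\big((v-\hat\theta)/\sqrt\lambda\big)$. This gives

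$$\sqrt\lambda\,\mathcal R(\lambda)=\sup_j\Big\{2j(0)-\int j^2d\tilde m_N-\int j'^2\Big\},\tag{5.2}$$

where $\tilde m_N$ is $\lambda^{-1/2}$ times the image of $m_N$ under $v\mapsto(v-\hat\theta)/\sqrt\lambda$. The domain of $j$ eventually contains every bounded interval.

*Step 2: the limit of $\tilde m_N$.* The process $N^{-1}\sum_i\{\Delta_i-F(U_i)\}1\{U_i\le u\}$ is uniformly $O_P(N^{-1/2})$. In the order of the $U_i$, the cumulative sums of the $\hat F(U_i)$ form the greatest convex minorant of those of the $\Delta_i$. The cumulative sums of the $F(U_i)$ are already convex. Taking the minorant does not increase uniform distances, so

$$\sup_u\Big|\int_{-\infty}^u(\hat F-F)\,dG_N\Big|=O_P(N^{-1/2})=o_P(\lambda).$$

For fixed $x<x'$, the interval $[y_0+x\sqrt\lambda,\ y_0+x'\sqrt\lambda]$ has $G_N$-mass equivalent to $G'(y_0)(x'-x)\sqrt\lambda$. The average of $\hat F-F$ over it is thus $o_P(\sqrt\lambda)$. Since $\hat F$ is monotone,

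$$\{\hat F(y_0+x\sqrt\lambda)-F(y_0)\}/\sqrt\lambda\longrightarrow F'(y_0)\,x\qquad\text{for every }x.$$

It follows that $\tilde m_N([x,x'])\to(x'-x)/\kappa$, uniformly for $x,x'$ in bounded sets.

*Step 3: the limit of (5.2).* On the whole line, the supremum of $2j(0)-\int(j^2/\kappa+j'^2)$ is $\sqrt\kappa/2$. It is attained at $j(x)=\tfrac12\sqrt\kappa\,e^{-|x|/\sqrt\kappa}$. Compactly supported approximations of this function show that (5.2) is at least $\sqrt\kappa/2-o_P(1)$.

For the upper bound, discard both integrals outside a fixed interval $[-x_0,x_0]$. Integration by parts gives, uniformly in $j$,

$$\Big|\int_{[-x_0,x_0]}j^2\,(d\tilde m_N-dx/\kappa)\Big|\le o_P(1)\int_{-x_0}^{x_0}(j^2+j'^2).$$

The limiting problem on this interval, with free ends, has value $\tfrac12\sqrt\kappa\coth(x_0/\sqrt\kappa)$. Letting $x_0\to\infty$ proves that

$$\sqrt\lambda\,\mathcal R(\lambda)\longrightarrow\sqrt\kappa/2 .$$

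*Step 4: from $\mathcal R$ to $V_t$.* Take the spectral measure of $J$ at $f_c$, dilate its support by $t$, and multiply its mass by $\sqrt t$. Call the result $\nu_N$. For every $s>0$, Step 3 gives

$$\int\frac{\nu_N(dx)}{x+s}=\frac{\mathcal R(s/t)}{\sqrt t}\longrightarrow\frac{\sqrt\kappa}{2\sqrt s}=\frac{\sqrt\kappa}{2\pi}\int_0^\infty\frac{dx}{\sqrt x\,(x+s)} .$$

The functions $(1+x)/(s+x)$, $s>0$, span a dense subspace of $C[0,\infty]$. So the finite measures $\nu_N(dx)/(1+x)$ converge weakly on $[0,\infty]$.

Moreover, $(1+x)\psi_t(x/t)/t$ differs from $(1+x)(1-e^{-x})/x$ by $o(1)$, uniformly on $[0,t]$. Therefore

$$\frac{V_t}{\sqrt t}=\int\frac{\psi_t(x/t)}t\,\nu_N(dx)\longrightarrow\frac{\sqrt\kappa}{2\pi}\int_0^\infty\frac{1-e^{-x}}{x^{3/2}}\,dx=\sqrt{\frac\kappa\pi}.$$

The coverage statement now follows from (5.1).

*Step 5: run length.* Here $\|r_i\|_\infty$ equals $1/\hat F(U_i)$ if $\Delta_i=1$, and $1/\{1-\hat F(U_i)\}$ otherwise. Summing over the level sets of $\hat F$ gives $\bar L\le2$.

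Order the units by inspection time. By the max-min formula for isotonic regression, $\hat F(U_i)$ is at least the smallest mean of $\Delta_i,\dots,\Delta_k$ over $k\ge i$. A symmetric bound holds for $1-\hat F(U_i)$. Hence $L$ is at most one plus the length of the longest string of equal $\Delta$'s.

If $F(U)$ is bounded away from $0$ and $1$, this length is $O_P(\log N)$. Then $\eta\to0$ for $a<1/4$. ∎

*Remark:* Other valid intervals exist for this model, notably the likelihood ratio intervals of Banerjee, Wellner (2001). Theorem 4 shows that the general statistic (2.2.2) also contains the correct cube-root scale. Neither $F'$ nor $G'$ is estimated separately, and the lag plays the part of a smoothing parameter.

## 6. Illustrations

### 6.1. *A mean from current status data*

Let $G$ have a positive Lipschitz density on $[0,1]$, and let $y$ be a lifetime clipped to $[0,1]$. Suppose that its law has atoms at both ends and a density bounded below in between. Then (A2) holds, and (A1) follows from the consistency of $\hat F$ on $(0,1)$.

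For $f(y)=y$, the function

$$g=-\{\Delta-F(U)\}/G'(U)$$

satisfies (3.2.1) for every $y$. Put $H=-F(1-F)/G'$ on $[0,1)$, and $H=0$ elsewhere. Then $g=Ah$ for the bounded function $h=dH/dF$.

Under (3.2.2), Theorem 3(iii) shows that $\hat\theta\pm1.96(\hat V/N)^{1/2}$ has limiting coverage 95%. The same run gives the interval of Theorem 4 at any point near which $F'$ is continuous.

### 6.2. *A normal mixture*

Let $x=y+\zeta$, with $\zeta$ standard normal. Let $P_*$ have a positive density on a known compact interval $\mathcal Y$. The information operator is compact, so it has no bounded inverse.

Consistency of $\hat P$ is classical (Kiefer, Wolfowitz (1956)). Both $\ell_y(x_i)$ and $\|r_i\|_\infty$ are at most $Ce^{C|x_i|}$. Hence (A2) holds, and (3.2.2) allows $T\le N^a$ for any $a<1/4$.

For $g\in L^2(Q)$, the function $y\mapsto Q(g\ell_y)$ is analytic, and it vanishes identically only if $g=0$. The range of $A$ is therefore dense. Under (3.2.2), Theorem 3 gives two contrasting conclusions.

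- If $f$ is a polynomial, (3.2.1) has a polynomial solution $g$, and $\hat V\to Qg^2$.
- If $f=1\{y\le y_0\}$ with $y_0$ interior, no continuous function equals $f$ almost everywhere. Then $V=\infty$ and $\hat V\to\infty$.
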